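# OPTIMAL STATIONARY SOR-LIKE METHODS OF EVERY EVEN ORDER FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study all SOR-like methods for symmetric saddle point problems that have constant scalar parameters, solve exactly with the leading block, and apply the Schur complement preconditioner once per step. The order of such a method is the number of vectors it stores. For real parameters and a definite preconditioner, we determine the optimal convergence factor at every even order, for any given spectrum or finite union of intervals containing it. An optimal method is constructed from a rational function associated with a finite tree. We also estimate its iteration count from the spectral gaps, up to factors depending only on the order. Order two never beats optimal GSOR, whereas order four does whenever the spectral set has a gap. As the order grows, the optimal factor tends to a limit given by a hyperbolic distance. For indefinite preconditioners no real method of this class converges, and the same formula gives the limit for complex parameters.

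**Keywords** Saddle point problem, SOR-like method, optimal parameters, multistep method, hyperbolic metric.

**MSC(2010)** 65F10, 30C70, 30F45.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix} A & B\\ -B^{\mathrm T} & 0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ -g\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. Its applications are surveyed in [4]. Let $Q$ be a nonsingular symmetric preconditioner for $S=B^{\mathrm T}A^{-1}B$. The matrix $Q^{-1}S$ is similar to $S^{1/2}Q^{-1}S^{1/2}$, so it is diagonalizable with real nonzero eigenvalues $\mu$. These have both signs exactly when $Q$ is indefinite.

Golub, Wu and Yuan [10] analyzed the SOR-like method for (1.1). Bai, Parlett and Wang [3] introduced its two-parameter extension, the GSOR method

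$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(f-By^{(k)}),\\ y^{(k+1)}=y^{(k)}+\tau Q^{-1}(B^{\mathrm T}x^{(k+1)}-g).\end{cases}$$

For positive definite $Q$ its optimal convergence factor is

$$\eta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{\mu_{\max}}{\mu_{\min}}.\tag{1.2}$$

Symmetric sweeps [6] and further parameters were then introduced to obtain faster convergence. However, the five-parameter method in [15] and the four-parameter method in [18] have the optimal factor (1.2) again. Li and Ma [14] proposed the three-parameter MASSOR method and gave convergence conditions when all $\mu$ have the same sign. They did not treat mixed signs, and they left the optimal parameters open.

These works lead to a question about the whole family: for a given problem and a given $Q$, what is the fastest SOR-like method? We consider all methods with constant scalar parameters, exact solves with $A$, one solve with $Q$ per step, and $p$ stored vectors. The results are as follows.

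- For real parameters, definite $Q$ and $p=2q$, the optimal factor is $\eta(\kappa_q)$, where $\kappa_q$ is the least of finitely many conformal invariants indexed by trees. The minimizing tree gives an optimal method (Theorem 3.1).
- Under the same assumptions, $\kappa_q$ is given by an elementary formula in the spectral gaps, up to factors depending only on $q$ (Theorem 3.3).
- As $p\to\infty$, the optimal factor tends to $\tanh(d/2)$, where $d$ is the hyperbolic distance from $0$ to $\infty$ in the complement of the spectrum. For indefinite $Q$ this requires complex parameters (Theorem 3.2).

Optimal second-order iterations for an interval are classical [9], and conformal maps were applied to multistep methods in [8, 16]. The closest finite-order result is due to Arjevani, Shalev-Shwartz and Shamir [2]. They proved the lower bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$, which is attained when there are two distinct eigenvalues, and they gave a three-step example for clustered spectra. They also observed the obstruction for mixed signs. Treating stability as a problem about omitted values and applying the Schwarz–Pick lemma is an idea from robust control [5, 13]; in [17] the gain-margin theory is used to show that the heavy-ball method is optimal for an interval. Our infinite-order lower bound applies the same idea. To our knowledge, the optimum at a prescribed order above two has not been determined for general real spectra with gaps.

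Methods with variable coefficients exploit gaps by other means [7, 11, 12]. They lie outside our class and can be faster.

Section 2 defines the class and constructs the methods. Section 3 proves their optimality and estimates their convergence factors. Section 4 gives examples in closed form, and Section 5 concludes.

## 2. SOR-like methods of order $p$

Let $(x_*,y_*)$ solve (1.1), and put

$$r(y)=Q^{-1}\big(B^{\mathrm T}A^{-1}(f-By)-g\big)=-Q^{-1}S(y-y_*).$$

A *stationary SOR-like method of order $p$* updates vectors $v_1,\dots,v_p$ of length $n$ by

$$v_i^{(k+1)}=\sum_{j=1}^pM_{ij}v_j^{(k)}+e_i\,r\Big(\sum_{j=1}^pc_jv_j^{(k)}\Big).\tag{2.1}$$

The parameters $M_{ij},e_i,c_j$ are arbitrary scalars, subject to the consistency condition that $Mu=u$ and $c^{\mathrm T}u=1$ for some vector $u$. Then $v_i=u_iy_*$ is a fixed point.

This also covers schemes that store approximations of $x$ and perform several solves with $A$. Affine combinations preserve the form $x=A^{-1}(f-Bv)$, so each stored $x$ can be represented by one vector $v$. Initial vectors not of this form can only add eigenvalues to the iteration matrix.

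On the eigenspace of $Q^{-1}S$ belonging to $\mu$, the error in (2.1) is multiplied by $M-\mu ec^{\mathrm T}$. Since $ec^{\mathrm T}$ has rank at most one, the characteristic equation is

$$a(\lambda)+\mu b(\lambda)=0,\qquad a\text{ monic of degree }p,\quad a(1)=0,\quad \deg b<p.\tag{2.2}$$

For example, by [14, Theorem 3.1], MASSOR has order two, with $a=(\lambda-1)(\lambda-h)$ and $b=\tau\lambda$, where

$$1-h=\frac{\omega(2-\omega)}{(1-\omega)(\alpha+\omega)},\qquad \tau=\frac{(1-h)\,\omega(2-\omega)}{(1-\beta\omega)(1-\omega+\beta\omega)}.\tag{2.3}$$

Conversely, every pair $a=\lambda^p+\sum_{j<p}a_j\lambda^j$, $b=\sum_{j<p}b_j\lambda^j$ as in (2.2) is realized by the following instance of (2.1).

**The method $(a,b)$.** Choose $v_1^{(0)},\dots,v_p^{(0)}$ and set $v_{p+1}^{(k)}=0$. For $k=0,1,\dots$, compute

$$\begin{cases}y^{(k)}=v_1^{(k)},\qquad x^{(k)}=A^{-1}(f-By^{(k)}),\qquad r^{(k)}=Q^{-1}(B^{\mathrm T}x^{(k)}-g),\\ v_i^{(k+1)}=v_{i+1}^{(k)}-a_{p-i}\,y^{(k)}+b_{p-i}\,r^{(k)},\qquad i=1,\dots,p.\end{cases}$$

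Throughout, $\Sigma\subset\mathbb R\setminus\{0\}$ is a finite union of compact intervals and points, and it contains at least two points. Define

$$\rho(a,b)=\max\{|\lambda|:\ a(\lambda)+\mu b(\lambda)=0\text{ for some }\mu\in\Sigma\}.$$

Let $\rho_p(\Sigma)$ be the infimum of $\rho(a,b)$ over real pairs of order $p$, and let $\rho_p^{\mathbb C}(\Sigma)$ be the infimum over complex pairs. If $\Sigma$ is the spectrum of $Q^{-1}S$, these are the best factors for the given problem. For a larger $\Sigma$, they are the best factors guaranteed by that enclosure. Multiplying $a$ and $b$ by $\lambda$ shows that both are nonincreasing in $p$. A negative $\Sigma$ reduces to a positive one on changing the sign of $b$.

**Rational functions from trees.** Write $\widehat{\mathbb C}$ for the Riemann sphere, $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$, and $\mathbb H^\pm$ for the upper and lower half-planes. The components of $\widehat{\mathbb R}\setminus\Sigma$ are called *gaps*. Let $\Omega=\widehat{\mathbb C}\setminus\Sigma$, and let $\Pi:X\to\Omega$ be its universal covering.

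The components of $\Pi^{-1}(\mathbb H^\pm)$ are called *tiles*, and the components of the preimages of the gaps are called *edges*. Each tile is a copy of a half-plane and has one edge over each gap. Each edge borders two tiles and separates the simply connected surface $X$. Hence the adjacency graph of the tiles is a tree. Fix a *root* tile over $\mathbb H^+$, and denote by $\tilde0,\tilde\infty$ the points on its edges that lie over $0,\infty$.

For a finite subtree $T$ with $|T|$ tiles, let $U_T$ be the union of its tiles and the edges between them. Take a closed hemisphere for each tile, and glue neighbors along the closure of their common gap. Adding a leaf attaches a closed disc along a boundary arc. The result is therefore a closed disc $\overline U_T$ with interior $U_T$. The map $\Pi$ extends to $\overline U_T$ and sends its boundary into $\widehat{\mathbb R}$. All points over $\Sigma$ lie on this boundary.

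Glue to $\overline U_T$ a mirror copy, on which the map is the complex conjugate of $\Pi$. We obtain a sphere made of $|T|$ upper and $|T|$ lower hemispheres, in which hemispheres sharing an arc are of opposite kinds. It is a branched covering of $\widehat{\mathbb C}$ of degree $|T|$. Pull back the complex structure, and choose a coordinate $w$ on this sphere in which the mirror symmetry is conjugation and $U_T=\mathbb H^+$. The covering becomes a real rational function $R_T$ with

$$\deg R_T=|T|,\qquad R_T^{-1}(\Sigma)\subset\widehat{\mathbb R}.\tag{2.4}$$

Suppose now that $\Sigma\subset(0,\infty)$, with extreme points $\mu_{\min},\mu_{\max}$ and ratio $\kappa$. Then $0$ and $\infty$ belong to the same gap $I_0$. Let $\tilde I$ be the edge of the root over $I_0$. Call $T$ *rooted* if it contains the root but not the other tile bordering $\tilde I$.

For a rooted tree, $\tilde I$ is a boundary arc of $U_T$. Normalize $w$ so that $\tilde0,\tilde\infty$ become $0,\infty$ and $\tilde I$ becomes $\widehat{\mathbb R}\setminus[1,\kappa_T]$. This defines a number $\kappa_T>1$, and

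$$R_T(0)=0,\qquad R_T(\infty)=\infty,\qquad R_T^{-1}(\Sigma)\subset[1,\kappa_T].\tag{2.5}$$

For the root alone, $R_T(w)=\mu_{\min}w$ and $\kappa_T=\kappa$.

For $K>1$, consider the Joukowski map

$$J_K(\lambda)=\frac{K+1}{2}-\frac{K-1}{4}\Big(\frac{\lambda}{\eta(K)}+\frac{\eta(K)}{\lambda}\Big).\tag{2.6}$$

It sends $\{|\lambda|>\eta(K)\}\cup\{\infty\}$ conformally onto $\widehat{\mathbb C}\setminus[1,K]$, with $J_K(1)=0$ and $J_K(\infty)=\infty$. The preimage of $[1,K]$ is the circle $|\lambda|=\eta(K)$.

**The tree method.** For a rooted tree $T$, write $R_T\circ J_{\kappa_T}=-a/b$ in lowest terms with $a$ monic, and apply the method $(a,b)$.

By (2.4)–(2.6), this is a real method of order $2|T|$. For every $\mu\in\Sigma$, all roots of (2.2) have modulus $\eta(\kappa_T)$.

## 3. Optimal convergence factors

We begin with three lemmas. If $D$ is conformally equivalent to the unit disc, put $\delta_D(z,z')=|\psi(z')|$, where $\psi$ maps $D$ conformally onto the disc and $\psi(z)=0$. Thus $\delta_D=\tanh(d_D/2)$, where $d_D$ is the hyperbolic distance of curvature $-1$.

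**Lemma 3.1** (Schwarz–Pick [1]). *A holomorphic map between hyperbolic Riemann surfaces does not increase hyperbolic distances. If both surfaces are simply connected and the map is not onto, it strictly decreases every positive distance.*

By (2.6), the value of $\delta$ between $0$ and $\infty$ in $\widehat{\mathbb C}\setminus[1,K]$ is $\eta(K)$. For positive $\Sigma$, let $\sigma$ be the lift of complex conjugation to $X$ that fixes $\tilde I$. It exchanges the two sides of $\tilde I$. For a rooted tree put $V_T=U_T\cup\tilde I\cup\sigma(U_T)$. By reflection, $w$ maps $V_T$ conformally onto $\widehat{\mathbb C}\setminus[1,\kappa_T]$. Therefore

$$\delta_{V_T}(\tilde0,\tilde\infty)=\eta(\kappa_T).\tag{3.1}$$

The next lemma replaces an arbitrary method by one that factors through the Joukowski map, without increasing its order. It uses the classical device of subtracting from a stable polynomial its reciprocal polynomial.

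**Lemma 3.2.** *Let $(a,b)$ be a real pair of order $2q$, and let $K>1$ satisfy $\rho(a,b)<\eta(K)$. Then there is a real rational function $R$ with*

$$\deg R\le q,\qquad R(0)=0,\qquad R(\infty)=\infty,\qquad R^{-1}(\Sigma)\subset[1,K].\tag{3.2}$$

**Proof.** Write $\eta=\eta(K)$. For a real polynomial $P$ of degree at most $2q$, define

$$W(z)=z(z-\eta)P(z),\qquad W^*(z)=z^{2q+2}W(1/z),\qquad N=W-W^*.$$

Since $z^{2q+2}N(1/z)=-N(z)$, the polynomial $N$ vanishes at $\pm1$, and $N/(z^2-1)$ is palindromic. Consequently

$$N(z)=(z^2-1)\,z^q\,G_P(z+z^{-1}),$$

where $G_P$ is a real polynomial of degree at most $q$ that depends linearly on $P$. It has the following properties.

(i) The coefficient of degree $q$ in $G_P$ equals the coefficient of degree $2q$ in $P$, because $\deg W^*\le 2q+1$.

(ii) $G_P(\eta+\eta^{-1})=\eta^qP(1/\eta)$, because $W^*(1/\eta)=0$.

(iii) If $P$ has degree $2q$ and all its zeros lie in $|z|<1$, then all zeros of $G_P$ lie in $[-2,2]$. Indeed, $W/W^*$ is then a nonconstant Blaschke product. Thus $|W|<|W^*|$ inside the unit circle and $|W|>|W^*|$ outside it, so $N$ vanishes only on the circle.

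Apply this to $P(z)=a(\eta z)+\mu b(\eta z)$, and use the variable

$$w=\frac{K+1}{2}-\frac{K-1}{4}(z+z^{-1}).$$

By linearity, $G_P$ becomes $\hat a(w)+\mu\hat b(w)$, with real polynomials $\hat a,\hat b$ independent of $\mu$. By (i), $\deg\hat a=q>\deg\hat b$.

We have $b(1)\ne0$, since otherwise $\lambda=1$ would solve (2.2). The point $z=1/\eta$ corresponds to $w=0$, so (ii) gives $\hat a(0)=0$ and $\hat b(0)\neq0$. By (iii), all zeros of $\hat a+\mu\hat b$ lie in $[1,K]$ when $\mu\in\Sigma$. Hence $R=-\hat a/\hat b$ satisfies (3.2). □

**Lemma 3.3.** *Let $\Sigma\subset(0,\infty)$. If a real rational function $R$ satisfies (3.2), then $K\ge\kappa_T$ for some rooted tree with $|T|\le q$.*

**Proof.** The domain $D=\widehat{\mathbb C}\setminus[1,K]$ is simply connected, and $R(D)\subset\Omega$. Lift $R$ to a holomorphic map $L:D\to X$ with $L(0)=\tilde0$.

The image under $R$ of the arc $\widehat{\mathbb R}\setminus[1,K]$ is connected, lies in $\widehat{\mathbb R}\setminus\Sigma$, and contains $0$. It therefore lies in $I_0$. Hence $L$ maps this arc into $\tilde I$, and $L(\infty)=\tilde\infty$. Uniqueness of lifts gives $L(\bar w)=\sigma(L(w))$.

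Each of $R^{-1}(\mathbb H^+)$ and $R^{-1}(\mathbb H^-)$ has at most $q$ components. These lie in $D$ because $R$ is real, and $L$ maps each of them into a single tile. So $L(D)$ meets at most $2q$ tiles.

The set $L(D)$ is open, connected and invariant under $\sigma$. Whenever it meets an edge, it meets both adjacent tiles. The tiles that it meets therefore form a subtree symmetric about $\tilde I$. The half on the side of the root is a rooted tree $T$ with $|T|\le q$, and $L(D)\subset V_T$. Lemma 3.1 and (3.1) give $\eta(K)\ge\eta(\kappa_T)$. □

We can now state the main result.

**Theorem 3.1.** *Let $\Sigma\subset(0,\infty)$ and $q\ge1$, and put*

$$\kappa_q=\min\{\kappa_T:\ T\text{ rooted},\ |T|\le q\}.$$

*Then*

$$\rho_{2q}(\Sigma)=\frac{\sqrt{\kappa_q}-1}{\sqrt{\kappa_q}+1},$$

*and the tree method of a minimizing tree attains this value.*

**Proof.** There are finitely many gaps, so the minimum is over a finite set. The tree method gives $\rho_{2q}\le\eta(\kappa_q)$.

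Suppose that a real pair of order $2q$ had a smaller factor. Choose $K\in(1,\kappa_q)$ with $\rho(a,b)<\eta(K)$. Lemmas 3.2 and 3.3 give $K\ge\kappa_q$, a contradiction. □

**Corollary 3.1.** *Let $\Sigma\subset(0,\infty)$. Then $\rho_2(\Sigma)=\eta(\kappa)$. If $\Sigma$ is an interval, then $\rho_p(\Sigma)=\eta(\kappa)$ for all $p\ge2$. Otherwise*

$$\rho_2(\Sigma)>\rho_4(\Sigma)>\rho_6(\Sigma)>\cdots.$$

*In particular, if $Q$ is definite and $Q^{-1}S$ has at least two distinct eigenvalues, some method of order four has a smaller convergence factor than optimal GSOR.*

**Proof.** If $q=1$, or if $\Sigma$ is an interval, the root is the only admissible tree. If $\Sigma$ is not an interval, every tile has at least two edges. Any rooted tree $T$ can then be enlarged by one tile to a rooted tree $T'$. Since $V_T\subsetneq V_{T'}$, Lemma 3.1 and (3.1) give $\kappa_{T'}<\kappa_T$. □

**Remark 3.1.** The first assertion explains why extra sweeps and parameters have not improved (1.2): they do not change the order. MASSOR attains (1.2) when $h=\eta(\kappa)^2$ and $\tau=(1-h)/\sqrt{\mu_{\min}\mu_{\max}}$. For every sufficiently small $\omega>0$, the equations (2.3) then have real solutions $\alpha\neq0$ and $\beta$. This is a reparametrization of the GSOR optimum, in agreement with [18].

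Next we let the order grow and allow mixed signs. Let $d$ be the hyperbolic distance between $0$ and $\infty$ in $\Omega$. If $\Sigma$ consists of two points, put $d=0$.

**Theorem 3.2.**

**(1)** *For every $\Sigma$, $\ \lim_{p\to\infty}\rho_p^{\mathbb C}(\Sigma)=\tanh(d/2)$.*

**(2)** *If $\Sigma$ has one sign, then also $\lim_{p\to\infty}\rho_p(\Sigma)=\tanh(d/2)$.*

**(3)** *If $\Sigma$ has both signs, then $\rho_p(\Sigma)\ge1$ for every $p$, whereas $\rho_3^{\mathbb C}(\Sigma)<1$.*

**Proof.** If $\rho(a,b)<\rho<1$, then $-a/b$ maps $\{|\lambda|>\rho\}\cup\{\infty\}$ into $\Omega$ and sends $1,\infty$ to $0,\infty$. Lemma 3.1 gives $\rho\ge\tanh(d/2)$; for $d=0$ this is trivial. This proves the lower bounds in (1) and (2).

Suppose that $\Sigma$ has more than two points, so that $X$ is a disc. Conjugation is an isometry of $\Omega$. Any path from $0$ to $\infty$ can thus be folded into the closed upper half-plane without changing its length. The folded path lifts to the root and its edges. Hence $d=d_X(\tilde0,\tilde\infty)$.

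Every compact subset of $X$ meets only finitely many tiles, so it lies in $U_T$ for a large enough subtree $T$. Identify $X$ with the unit disc so that $\tilde\infty=0$. If $U_T$ contains the disc $|z|<s$, where $|\tilde0|<s<1$, then

$$\delta_{U_T}(\tilde0,\tilde\infty)\le s^{-1}\tanh(d/2).$$

Thus $\delta_{U_T}(\tilde0,\tilde\infty)$ can be made arbitrarily close to $\tanh(d/2)$. If $\Sigma$ has two points, then $X=\mathbb C$, and the same conclusion follows by letting $s\to\infty$. For positive $\Sigma$, the argument applies equally to the domains $V_T$ of rooted trees. Together with (3.1), this proves (2).

Now let $T$ be any finite subtree with $\tilde0,\tilde\infty\in U_T$, and put $\delta=\delta_{U_T}(\tilde0,\tilde\infty)<1$. There is a Möbius map $\phi$ from $\{|\lambda|>\delta\}\cup\{\infty\}$ onto $\mathbb H^+=U_T$ that sends $1,\infty$ to $\tilde0,\tilde\infty$. By (2.4), $R_T\circ\phi=-a/b$ defines a complex method of order $|T|$ with factor $\delta$. This proves (1).

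For mixed signs, take the root and its two neighbors across the gaps containing $0$ and $\infty$. This gives $\rho_3^{\mathbb C}<1$. For a real pair, choose $\mu\in\Sigma$ with $\mu b(1)\le0$. The monic polynomial $a+\mu b$ is nonpositive at $1$, so it has a root in $[1,\infty)$. □

Finally, we express $\kappa_q$ through the sizes of the gaps. Let $\Sigma\subset(0,\infty)$ have the bounded gaps $(s_j,t_j)$, and put $\gamma_j=t_j/s_j$. For a vector $\nu=(\nu_j)$ of positive integers, define

$$\Phi(\nu)=\kappa\prod_j\gamma_j^{\,1/\nu_j-1}.$$

Thus $\Phi(\nu)$ is the condition number that results from replacing each gap ratio $\gamma_j$ by its $\nu_j$th root.

**Theorem 3.3.** *Let $\Sigma\subset(0,\infty)$. With both minima taken over all $\nu$ satisfying $\sum_j(\nu_j-1)\le q-1$,*

$$\frac1{66}\,\min_\nu\Phi(\nu)\ \le\ \kappa_q\ \le\ 66\,\min_\nu\Big(\Phi(\nu)\prod_j\nu_j^{9}\Big).\tag{3.3}$$

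*In particular, $1/(1-\rho_{2q})$ and $\min_\nu\Phi(\nu)^{1/2}$ are comparable, with constants depending only on $q$.*

**Proof.** We use the length–area method [1]. For a rooted tree $T$, let $\Gamma_0$ be the part of $\tilde I$ over $[-\infty,0]$, and let $\Gamma_1=\partial\overline U_T\setminus\tilde I$. Let $E_T$ be the infimum of the Dirichlet integrals of functions $u$ that are continuous on $\overline U_T$, locally Lipschitz in $U_T$, equal to $0$ on $\Gamma_0$, and equal to $1$ on $\Gamma_1$. This quantity is conformally invariant.

*Step 1: the coordinate $w$.* Here $\Gamma_0=[-\infty,0]$ and $\Gamma_1=[1,\kappa_T]$. Put $\xi=\log|w|$ and $\theta=\pi-\arg w$. The Cauchy–Schwarz inequality on the semicircles with $0\le\xi\le\log\kappa_T$ gives $\pi E_T\ge\log\kappa_T$.

For an upper bound take $u=\chi(\xi)\theta/\pi$, where $\chi=1$ on $[0,\log\kappa_T]$ and $\chi$ falls linearly to zero over a length $\pi$ on each side. Each side contributes $2/3$ to the integral. Hence

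$$\log\kappa_T\le\pi E_T\le\log\kappa_T+4\pi/3.\tag{3.4}$$

*Step 2: the lower bound.* For $\mu_{\min}\le e^\xi\le\mu_{\max}$, start at the point of $\Gamma_0$ over $-e^\xi$. Follow the lift of the circle $|\mu|=e^\xi$ into $U_T$ until it first reaches the boundary. The path never returns to a tile it has left, so it ends on $\Gamma_1$.

If $e^\xi\in\Sigma$, the path crosses only the root. If $e^\xi\in(s_j,t_j)$, it passes alternately through edges over $(s_j,t_j)$ and over $I_0$. It then crosses a chain of $\nu_j\ge1$ tiles, where $\nu_j$ depends only on $j$. Chains belonging to different gaps leave the root through different edges, so they share only the root. Therefore $\sum_j(\nu_j-1)\le|T|-1$.

Use $\xi$ and the angle $\theta$ traveled along the path as conformal coordinates. The paths are disjoint and have length $\pi$ or $\pi\nu_j$. The Cauchy–Schwarz inequality gives

$$\pi E_T\ge\Big(\log\kappa-\sum_j\log\gamma_j\Big)+\sum_j\frac{\log\gamma_j}{\nu_j}=\log\Phi(\nu).$$

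With (3.4) and $e^{4\pi/3}<66$, this proves the lower bound in (3.3).

*Step 3: the upper bound.* Given $\nu$, let $T$ be the union of the root and the chains just described, of lengths $\nu_j$. Then $|T|\le q$. Keep the coordinates of Step 2, extended to the whole root tile. For $\log s_j\le\xi\le\log t_j$, put

$$H(\xi)=\min\{\nu_j,\ 1+\xi-\log s_j,\ 1+\log t_j-\xi\},$$

and put $H=1$ elsewhere. Let $\chi=1$ on $[\log\mu_{\min},\log\mu_{\max}]$, with the same linear decay as before.

Define $u=\chi(\xi)\theta/(\pi H(\xi))$ on the region $0\le\theta\le\pi H(\xi)$, and $u=1$ on the rest of $\overline U_T$. The region contains the root. Its boundary inside $U_T$ lies on the curves $\theta=\pi H(\xi)$ over the bounded gaps, where $u=1$. Hence $u$ is admissible. Integration in $\theta$ yields

$$\pi E_T\le\int_{\log\mu_{\min}}^{\log\mu_{\max}}\Big(\frac1H+\frac{\pi^2H'^2}{3H}\Big)d\xi+\frac{4\pi}3.$$

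Over the $j$th gap,

$$\int\frac{d\xi}H\le\frac{\log\gamma_j}{\nu_j}+2\log\nu_j,\qquad \int\frac{H'^2}{H}\,d\xi\le2\log\nu_j.$$

Since $2+2\pi^2/3<9$, the upper bound in (3.3) follows from (3.4).

The last assertion follows from $1/(1-\eta(K))=(1+\sqrt K)/2$ and $\prod_j\nu_j\le2^{q-1}$. □

**Corollary 3.2.** *Let $\Sigma\subset(0,\infty)$ and $\gamma\ge1$.*

**(a)** *If every gap ratio is at most $\gamma$, then $\kappa_q\ge\kappa\,\gamma^{-(q-1)/2}/66$. For such spectra and fixed $\gamma$, no fixed order improves the $\sqrt\kappa$ growth of the iteration count.*

**(b)** *If $\Sigma$ has $\ell$ components, each with endpoint ratio at most $\gamma$, then $q=1+\lfloor\log\kappa\rfloor$ gives $\kappa_q\le66\,(e\gamma)^{\ell}(1+\log\kappa)^{9(\ell-1)}$.*

**Proof.** For (a), use $1-1/\nu_j\le(\nu_j-1)/2$. For (b), take $\nu_j=\lceil\log\gamma_j\rceil$. □

**Remark 3.2.** For odd orders we obtain only the bounds $\eta(\kappa_{q+1})\le\rho_{2q+1}\le\eta(\kappa_q)$. All factors above are asymptotic and refer to exact arithmetic. The tree methods can have multiple characteristic roots at the endpoints of gaps, so transient growth can occur.

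## 4. Examples

In two basic cases the functions $R_T$ are elementary.

**Example 4.1** (order four, any positive $\Sigma$ that is not an interval). A rooted tree with two tiles is specified by one bounded gap $(s,t)$. The function

$$\zeta=\mu+\sqrt{(\mu-s)(\mu-t)},$$

with $\zeta\sim2\mu$ at infinity on the root, maps $U_T$ onto $\mathbb H^+$. Its inverse $\mu=(\zeta^2-st)/(2\zeta-s-t)$ is $R_T$ up to an affine change of variable. Evaluating $\zeta$ at $0$, $\mu_{\min}$ and $\mu_{\max}$ gives

$$\kappa_2=\min_{(s,t)}\ \frac{\mu_{\max}+\sqrt{st}+\sqrt{(\mu_{\max}-s)(\mu_{\max}-t)}}{\mu_{\min}+\sqrt{st}-\sqrt{(s-\mu_{\min})(t-\mu_{\min})}}.\tag{4.1}$$

By Theorem 3.1, $\eta(\kappa_2)$ is the optimum over all real methods of order four. For a two-point spectrum, (4.1) gives $\kappa_2=\sqrt\kappa$, in agreement with [2].

**Example 4.2** (one small eigenvalue, every even order). Let $\Sigma=\{\varepsilon\}\cup[c,1]$ with $0<\varepsilon<c<1$. There are two gaps, so the only rooted tree with $q$ tiles is a chain. The Möbius map

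$$\psi(\mu)=1+\frac{2(c-\varepsilon)(\mu-1)}{(1-c)(\mu-\varepsilon)}$$

sends $\Sigma$ to $\{\infty\}\cup[-1,1]$ and $I_0$ to $(1,\infty)$. The chain is uniformized by $\psi(\mu)=C_q(\zeta)$, where $C_q$ is the Chebyshev polynomial. To see this, write $\zeta=\cosh z$ and cut the half-strip $\operatorname{Re}z>0$, $0<\operatorname{Im}z<\pi$ into $q$ equal horizontal strips, which are the tiles.

Define $u_0,u_\infty>0$ by

$$\sinh^2u_\infty=\frac{c-\varepsilon}{1-c},\qquad \sinh^2u_0=\frac{c-\varepsilon}{\varepsilon(1-c)}.$$

Then $\tilde0$ and $\tilde\infty$ are the points $\zeta_0=\cosh(2u_0/q)$ and $\zeta_\infty=\cosh(2u_\infty/q)$, and $\tilde I=(1,\infty)$. Hence $w=(\zeta-\zeta_0)/(\zeta-\zeta_\infty)$ and $\kappa_q=(\zeta_0-1)/(\zeta_\infty-1)$. It follows that

$$\rho_{2q}(\Sigma)=\frac{\sinh(u_0/q)-\sinh(u_\infty/q)}{\sinh(u_0/q)+\sinh(u_\infty/q)},\qquad \lim_{p\to\infty}\rho_p(\Sigma)=\frac{u_0-u_\infty}{u_0+u_\infty}.\tag{4.2}$$

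Fix $c$ and let $\kappa=1/\varepsilon\to\infty$. At a fixed order $2q$, the optimal number of steps per digit is $\Theta(\kappa^{1/(2q)})$. With unrestricted order it is $\Theta(\log\kappa)$. Table 1 lists values of formula (4.2).

**Table 1.** Optimal factors for $\Sigma=\{10^{-4}\}\cup[1/2,1]$.

| Order $p$ | 2 (GSOR, MASSOR) | 4 | 6 | 8 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_p$ | 0.9802 | 0.8785 | 0.8100 | 0.7744 | 0.7148 |
| Asymptotic steps per decimal digit | 115.1 | 17.8 | 10.9 | 9.0 | 6.9 |

At every finite order, one step costs one solve with $A$ and one solve with $Q$.

## 5. Conclusions

We have solved the optimal parameter problem at every even order for real stationary SOR-like methods with exact solves with $A$, a definite preconditioner and one preconditioner solve per step. In this class, any improvement over GSOR requires both additional stored vectors and gaps in the spectrum, and Theorems 3.1 and 3.3 measure that improvement. For indefinite preconditioners, complex parameters are necessary, and Theorem 3.2 gives their limiting factor. The exact optimum at odd orders, and the corresponding problem with several preconditioner solves per step, are not settled here.
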